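# The Baseline Sets the Ceiling: Almost-sure Limits of the RL Perceptron on Pretrained Gaussian Features

Claude

*Autonomous unpublished manuscript*

## Abstract

The final performance of a multistage pipeline could be set by pretraining, by supervised finetuning (SFT), or by the reinforcement learning (RL) rule. We study this question for the RL perceptron on frozen Gaussian features. Our results concern the stochastic algorithm itself, with unnormalized weights in fixed dimension, for every constant learning rate and every monotone episodic reward. The answer depends on the reward baseline.

With no baseline and generic imperfect features, RL suppresses low-variance features whatever SFT has taught. With a baseline averaged over independent episodes, a greedy student converges almost surely to a ridge classifier. If the features suffice for the task, there is then a sharp threshold in the coefficient of variation of the inverse feature variances, weighted by the task. Below $\pi/2$, RL perfects a good warm start with high probability. Above $\pi/2$, it almost surely ends at positive error from every imperfect start. With a baseline averaged over sampled rollouts of one prompt, and imperfect features, RL reaches the Bayes error from every start. Its excess error after $n$ updates, multiplied by $n^{1/3}$, has an explicit limit law that does not depend on SFT.

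## 1 Introduction

Foundation models are pretrained, finetuned on demonstrations, and then trained with RL. To divide compute among these stages, one needs to know where the last stage is heading and how fast it gets there. Experiments show that RL recipes can differ in their asymptote as well as in their speed [9].

Patel, Lee, Confavreux and Saxe [17] introduced a tractable model of the whole pipeline. An autoencoder supplies frozen features, and a perceptron readout is trained by SFT and then by episodic RL. They derive the Bayes error of the features and study finetuning through an approximate closure of the learning dynamics. They note that the Bayes classifier need not be stationary under RL, and they leave uniqueness and global stability open. Their appendix also displays a rule with a group baseline, which they do not analyze.

This leaves three questions. Does RL converge? Does it reach the limit set by pretraining? When does the warm start matter in the long run?

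**Contributions.** We answer these questions for unnormalized weights and a constant learning rate of any size, without a closure or a thermodynamic limit.

- With no baseline and generic imperfect features, we prove convergence and an error floor that no warm start removes (Theorem 1).
- With a batch baseline and greedy actions, we prove convergence to a ridge classifier, find the threshold $\pi/2$, and construct tasks on which the warm start selects among arbitrarily many limits (Theorem 2).
- With a prompt baseline and imperfect features, we prove global convergence to the Bayes classifier and an exact $n^{-1/3}$ scaling law (Theorem 3).
- On a family of power-law features, only the last rule turns a vanishing Bayes error into a vanishing final error (Corollary 4).

## 2 Related Work

**Perceptron models of RL.** The RL perceptron is due to [16], which derives its high-dimensional dynamics for isotropic inputs and finds that a fixed penalty can create a second stable fixed point. Schmid and Murray [20] derive flow equations for a nonlinear perceptron. The stationarity equation used for Theorem 1 appears in [17]. An exponent $1/3$ is known for the supervised online perceptron with a realizable teacher [2, 4].

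**Baselines beyond variance reduction.** Frémaux, Sprekeler and Gerstner [8] showed that reward-modulated Hebbian rules carry an unsupervised bias, and argued that removing it needs a stimulus-specific reward prediction. That qualitative mechanism is the one at work here. Baselines are also known to change the limits of natural policy gradient [6, 12] and of off-policy REINFORCE [1] in tabular problems. We determine how the bias interacts with the geometry of a representation.

**Convergence of policy gradient.** Almost-sure convergence at arbitrary learning rates is known for bandits [13] and tabular finite-horizon problems [19]. Guarantees for linear policies include those under ordering conditions on finitely many features [11] and under a margin condition [14]. Theorem 3 has a continuum of observations, no margin, and a policy class that cannot represent the teacher. We know of no earlier global limit law in that setting.

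Our proofs borrow the potentials of the perceptron convergence theorem [15] and Lyapunov arguments from stochastic approximation [3].

## 3 Setup

### Pretraining

A frozen encoder outputs $x\sim\mathcal N(0,C)$ in $\mathbb R^d$, $d\ge2$, where $C$ has eigenvalues $c_1\ge\dots\ge c_d>0$. The label is $y^*=\operatorname{sgn}\nu$. The teacher field $\nu$ is standard normal and jointly Gaussian with $x$, and $g=\mathbb E[\nu x]\ne0$. Conditioning on the pretraining data in [17] gives a model of this form.

For a student $w\neq 0$, write $|w|$ for the Euclidean norm and put
$$q=\|w\|_C=\sqrt{w^\top Cw},\qquad \hat w=w/q,\qquad \kappa=g\cdot\hat w,\qquad e(w)=\tfrac1\pi\arccos\kappa .$$
Here $e(w)$ is the error of $\operatorname{sgn}(w\cdot x)$. The Bayes classifier is $w_B=C^{-1}g$. Its error is $e_B=\frac1\pi\arccos\sqrt\chi$, where $\chi=g^\top C^{-1}g$. The features are *sufficient* if $\chi=1$ and *imperfect* if $\chi<1$.

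Let $g_j$ be the coordinates of $g$ in an eigenbasis of $C$. The *task spectrum* is the probability measure
$$\mu=(1-\chi)\delta_0+\sum_j\frac{g_j^2}{c_j}\,\delta_{c_j}.$$
It records how much of the teacher lies on features of each variance.

### Finetuning

**SFT:** We allow any warm start $w_0\ne0$. When $\chi=1$ we exclude exact multiples of $w_B$. A useful family of warm starts is
$$w_\lambda=(C+\lambda I)^{-1}g,\qquad\lambda\ge0.$$
This is the direction found by population least squares with weight decay $\lambda$, for any label-flip probability below $1/2$.

**RL:** An episode has $T$ independent observations. Actions are either *greedy*, $y=\operatorname{sgn}(w\cdot x)$, or *sampled*, with $\Pr(y=1\mid x)=S(w\cdot x)$ and $S(t)=1/(1+e^{-t})$.

The reward $R:\{0,1\}^T\to[0,1]$ is any nonconstant nondecreasing function of the bits $\mathbf 1\{y_t=y_t^*\}$. This includes the all-correct and threshold rewards of [17]. Each update uses $G$ fresh rollouts:
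$$w_{n+1}=w_n+\eta X_n,\qquad X=\frac1{TG}\sum_{i=1}^G A^i\sum_{t=1}^T y_t^i x_t^i .$$
With $\bar R$ the mean reward of the group, we compare three rules.

- **No baseline.** The episodes are independent and $A^i=R^i$. For $G=1$ this is the main rule of [17].
- **Batch baseline.** The episodes are independent, $G\ge2$, and $A^i=R^i-\bar R$. This is the rule in the appendix of [17].
- **Prompt baseline.** The $G\ge2$ rollouts share their observations and labels, actions are sampled independently, and $A^i=R^i-\bar R$. Up to the scale of $\eta$, this is leave-one-out REINFORCE [10]. It is also the on-policy GRPO update [21] without the KL term or division by the group standard deviation.

## 4 Learning Dynamics of RL

Let $p$ be the probability that one action is correct. Let $r(p)$ be the mean reward when the bits are independent Bernoulli$(p)$, and put
$$h=r'(p)/T,\qquad H=2r(p)-(2p-1)h.$$
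Set $u=1$ for greedy actions. For sampled actions set $u=\sqrt{\pi/2}\,\mathbb E[z\tanh(qz/2)]\in[0,1]$, with $z$ standard normal.

**Proposition (mean updates).** *For $0<p<1$ we have $H\ge h>0$. For the three rules in order, $M=\mathbb EX$ equals*
$$\frac{hg+HuC\hat w}{\sqrt{2\pi}},\qquad \frac{(G-1)h}{G\sqrt{2\pi}}\big(g-(2p-1)uC\hat w\big),\qquad \frac{2(G-1)}{TG}\,r'(p)\nabla p .\tag{1}$$

A sampled action differs from the greedy one with probability $O(1/q)$. Sampling therefore changes the first two means by $O(1/q)$.

For greedy actions, $2p-1=\sigma(\kappa):=\frac2\pi\arcsin\kappa$. The first two means are then positive multiples of $g-s(\kappa)C\hat w$, with $s=-H/h$ and $s=\sigma$ respectively. Where $\kappa>s(\kappa)$, choose $\varphi>0$ with $\varphi'/\varphi=1/(\kappa-s)$, and set
$$F(w)=q\,\varphi(\kappa),\qquad \Phi(w)=F(w)/|w| .$$
Since $\nabla q=C\hat w$ and $\nabla\kappa=(g-\kappa C\hat w)/q$,
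$$\nabla F=\varphi'\,(g-sC\hat w),\qquad \nabla\Phi\cdot(g-sC\hat w)=\frac{\varphi'}{|w|}\,\big|\Pi_w(g-sC\hat w)\big|^2,\tag{2}$$
where $\Pi_w$ projects onto $w^\perp$.

So the first two rules climb $\Phi$, which is a function of accuracy multiplied by $\|w\|_C/|w|$. The second factor favors high-variance features whether or not the task needs them.

## 5 Results

All statements hold for every $\eta>0$ and every $T$, $G$, $R$ and $w_0$ allowed in Section 3.

**Without a baseline, RL loses low-variance features.**

**Theorem 1.** *Use no baseline, with greedy or sampled actions. Suppose that $\chi<1$, $d\ge3$, the $c_j$ are distinct, and every $g_j\ne0$. Almost surely, the direction of $w_n$ converges to that of $(\Lambda I-C)^{-1}g$ for some $\Lambda>c_3$. The possible values of $\Lambda$ lie in a finite set independent of $w_0$ and $\eta$. The limit satisfies*
$$e_\infty\ge\frac1{2\pi}\sqrt{\mu([0,c_3/3])},\qquad \kappa_\infty^2\le\frac{2\,\mathbb E_\mu[c]}{c_3}.$$

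If $\mathbb E_\mu[c]\ll c_3$, RL ends near chance, even when it starts at the Bayes classifier.

**A batch baseline has a sharp threshold.** Define
$$\mathcal D(\lambda)=\|w_\lambda\|_C-\sigma(\kappa(w_\lambda)),$$
which depends only on the task spectrum. Call a direction *attracting* if there are a neighborhood of it and a constant $K$ with the following property. From every $w_0$ whose direction lies in the neighborhood, RL converges to that direction with probability at least $1-K\eta/|w_0|$.

**Theorem 2.** *Use the batch baseline with greedy actions.*

*(a) $\mathcal D$ has finitely many zeros in $[0,\infty)$. Almost surely, the direction of $w_n$ converges to that of $w_\lambda$ for one of them. If $\chi<1$, this also holds for sampled actions.*

*(b) Suppose $\chi=1$, and let*
$$\mathcal V=\frac{\operatorname{sd}_\mu(1/c)}{\mathbb E_\mu[1/c]}.$$
*If $\mathcal V<\pi/2$, the perfect classifier $w_B$ is attracting. If $\mathcal V>\pi/2$, then almost surely $\lambda>0$ and $e_\infty>0$.*

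*(c) If $g$ is not an eigenvector of $C$, then $w_\lambda$ is attracting at every zero $\lambda>0$ where $\mathcal D$ changes from positive to negative. For every $J\ge2$, some task with $d=J$ and $\chi=1$ has $J$ attracting directions with distinct errors, one of them zero.*

Above the threshold, the final error is bounded below by a positive constant that depends only on $\mu$. RL therefore undoes every sufficiently accurate warm start, and no choice of reward, group size or constant learning rate prevents this.

Below the threshold, SFT can decide the outcome. In the two-feature example of Appendix D, RL ends near 65% accuracy from one warm start and at 100% from another.

**A prompt baseline reaches the Bayes error at an exact rate.** Let $\partial_tR$ be the change in reward when bit $t$ goes from 0 to 1. Put $\mathcal I(p)=\sum_t\mathbb E(\partial_tR)^2$ for Bernoulli$(p)$ bits, and $C_\perp=C-gg^\top/\chi$.

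**Theorem 3.** *Use the prompt baseline and suppose $\chi<1$. Almost surely, $|w_n|\to\infty$ and the direction of $w_n$ converges to that of $w_B$. Moreover,*
$$n^{1/3}\big(e(w_n)-e_B\big)\ \Rightarrow\ \Theta\;Z^\top C_\perp Z,\qquad Z\sim\mathcal N(0,I_d),$$
*where, with $\mathcal I$ and $r'$ evaluated at $1-e_B$,*
$$\Theta=\frac1{12}\left[\frac{\eta\,(G+1)^2\,\mathcal I^2\,|w_B|^2}{2\pi\,TG(G-1)\,(r')^3\,\chi\operatorname{tr}C_\perp}\right]^{1/3}.$$

The warm start affects neither the limit nor the leading constant. Pretraining affects both. For the all-correct reward, $\mathcal I=r'=T(1-e_B)^{T-1}$, so $\Theta^3$ contains the factor $(1-e_B)^{-(T-1)}$.

**Better pretraining need not survive RL.** Consider infinitely many independent features with variances $c_j=j^{-\beta}$. Let feature $j$ carry a share of the teacher variance proportional to $j^{-\gamma}$, with the shares summing to one. The encoder keeps the first $d$ features, so $e_B\asymp d^{-(\gamma-1)/2}$.

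**Corollary 4.** *Let $\beta>0$ and $1<\gamma\le2\beta+1$. There is $e_0=e_0(\beta,\gamma)>0$ such that, for every $d\ge3$, almost surely $e_\infty\ge e_0$ with no baseline or the batch baseline, for greedy or sampled actions. With the prompt baseline, $e_\infty=e_B$ almost surely.*

## 6 Discussion

Each of the three stages can set the final performance. Under a prompt baseline, pretraining sets it. Under a batch baseline, SFT can select it from a finite list. With no baseline, the RL rule imposes its own floor. The features in [17] become isotropic as the pretraining sample grows, whereas our floors come from ill-conditioned features.

**Limitations.** The floors are properties of the Hebbian term $yx$ used in the RL perceptron. With the exact score function in its place, all three rules would estimate the policy gradient up to a constant factor. Our results are long-time limits at fixed dimension, so they do not determine a finite-budget allocation. They do not cover the spherical dynamics with locally optimal learning rates for which [17] report their warm-start effect. The critical case $\mathcal V=\pi/2$, and Theorems 1 and 3 at $\chi=1$, are not settled here.

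## A Derivation of the Mean Updates

Let $R_t^+\ge R_t^-\ge0$ be the mean rewards given that step $t$ is right or wrong. Then $r'=\sum_t(R_t^+-R_t^-)>0$ and $r=pR_t^++(1-p)R_t^-$. Hence $H=T^{-1}\sum_t(R_t^++R_t^-)\ge h$.

The steps are independent, and $y\mathbf 1\{y=\pm y^*\}=(y\pm y^*)/2$. Therefore
$$\mathbb E\Big[\frac RT\sum_ty_tx_t\Big]=\frac h2\,\mathbb E[y^*x]+\frac H2\,\mathbb E[yx].$$
Gaussian regression gives $\mathbb E[y^*x]=\sqrt{2/\pi}\,g$ and $\mathbb E[yx]=\sqrt{2/\pi}\,uC\hat w$. This proves the first formula in (1).

The batch baseline gives $(1-1/G)$ times the covariance of $R$ with $T^{-1}\sum_t y_tx_t$. Passing to the covariance replaces $H$ by $H-2r$, which proves the second formula.

For the prompt baseline, the same covariance is taken conditionally on the observations and labels. The actions then have probability proportional to $\exp(\frac12\sum_ty_t\,w\cdot x_t)$. So the conditional covariance of $R$ with $\sum_ty_tx_t$ is twice the gradient of the conditional mean reward. Averaging proves the third formula. ∎

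If $\chi<1$, then $p\in[e_B,1-e_B]$ for every student. In that case $h$, $H$ and $\mathcal I$ are bounded above and below by positive constants.

## B A Convergence Lemma

We use two elementary devices.

*Positive drift.* Suppose a real process has increments with bounded conditional variances, and with conditional means eventually above a positive constant. Then it grows at least linearly, by the martingale strong law.

*Skipping idle steps.* Suppose $X=0$ outside an event of probability $a(w)>0$. Observing the chain only when this event occurs gives a Markov chain that visits the same states. Its mean increment is $\eta M/a$.

**Lemma 5.** *Let $(w_k)$ be a Markov chain whose increments have mean $m(w)$ and uniformly bounded sixth moments. Suppose $\liminf|w_k|/\sqrt k>0$ almost surely. Let $\Phi$ be continuous and homogeneous of degree zero, and let $E$ be a set of unit vectors with $\Phi(E)$ finite.*

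*Suppose that at each unit vector $v\notin E$, the function $\Phi$ is differentiable, and $\nabla\Phi(v)\cdot m(w)\ge b_v>0$ whenever $|w|$ is large and $w/|w|$ is close to $v$. Then almost surely $\Phi(w_k)$ converges, and the limit points of $w_k/|w_k|$ form a connected subset of $E$.*

*Proof.* Let $N_{k,l}$ be the sum of the $l$ centered increments following time $k$. Burkholder's inequality gives
$$\Pr\Big(\max_{l\le L}|N_{k,l}|>\varepsilon L\Big)=O_\varepsilon(L^{-3}).$$
This is summable over dyadic $L\ge k^{2/5}$ and then over $k$. By Borel–Cantelli, almost surely $\max_{l\le|w_k|}|N_{k,l}|=o(|w_k|)$. In particular, consecutive directions differ by $o(1)$, so their limit set is connected.

Suppose $w_k/|w_k|\to v\notin E$ along a subsequence, and fix a small $\delta>0$. For $l\le\delta|w_k|$,
$$\frac{w_{k+l}}{|w_k|}=v+\frac1{|w_k|}\sum_{j=k}^{k+l-1}m(w_j)+o(1),$$
and the middle term is $O(\delta)$. Expand $\Phi$ at $v$. For small $\delta$ and large $k$ we obtain:

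$(*)$ Throughout this block, $\Phi$ stays within $O(\delta)$ of $\Phi(v)$. At its end, $\Phi\ge\Phi(v)+b_v\delta/2$.

If $\Phi(w_k)$ did not converge, we could choose levels $t'<t$ strictly between its lower and upper limits, with $t\notin\Phi(E)$. There would be infinitely many passages from above $t$ to below $t'$. In each, take the last time at which $\Phi\ge t$. A subsequence of the corresponding directions converges to some $v$ with $\Phi(v)=t$, so $v\notin E$. By $(*)$ with small $\delta$, the path returns above $t$ before it reaches $t'$. This is a contradiction.

Thus $\Phi(w_k)$ converges, and $(*)$ then excludes limit points outside $E$. ∎

## C No Baseline: Proof of Theorem 1

**Growth.** Let $M_\infty$ be the mean update for greedy actions. Then $\hat w\cdot M_\infty=(H+h\kappa)/\sqrt{2\pi}$ is bounded below by a positive constant. For greedy actions, convexity shows that $|w|$ has uniformly positive drift.

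For sampled actions the same holds outside some ball $|w|\le K$. Inside the ball, with probability bounded below, all actions are correct and the update is longer than $3K$. So $\max(|w|,K)$ has uniformly positive drift everywhere. In both cases $|w_n|\asymp n$.

**Convergence.** Here $\kappa-s=\kappa+H/h>0$, so $\Phi$ is smooth on the whole sphere. The projection in (2) vanishes exactly when $hg+HC\hat w=H\Lambda\hat w$ for some $\Lambda$. Since every $g_j\neq0$, this $\Lambda$ is not an eigenvalue, and
$$\hat w=\frac hH(\Lambda I-C)^{-1}g,\qquad \Lambda|\hat w|^2=1+\frac{\kappa h}H\in(0,2).\tag{3}$$

Thus $\Lambda>0$ solves $\|(\Lambda I-C)^{-1}g\|_C=H/h$. Both sides are analytic in $\Lambda$ between eigenvalues. The right side is bounded and at least 1. The left side is $\sqrt\chi<1$ at zero, diverges at each eigenvalue, and vanishes at infinity. So there are finitely many solutions. By (2) and Lemma 5, the direction converges to one of them.

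**Excluding $\Lambda<c_3$.** The variables $z_n=w_n/(\eta n)$ satisfy
$$z_{n+1}=z_n+\frac{M_\infty(z_n)-z_n+\varepsilon_n+O(1/n)}{n+1},$$
where the $\varepsilon_n$ are martingale differences with bounded conditional variances. They converge to one of finitely many points $z=M_\infty(z)$, and $\|z\|_C=H\Lambda/\sqrt{2\pi}$.

We use Theorem 1 of [5]. Consider such a recursion, with a square-summable remainder and a vector field that is smooth near a zero. Suppose the Jacobian there has an eigenvalue of positive real part, and the unstable component of the noise has conditional mean norm bounded away from zero. Then convergence to that zero has probability zero.

The noise condition holds here. The law of $X_n$ converges to the greedy law at $z$, which has a nonzero absolutely continuous part.

For the Jacobian, write $M_\infty=\omega\nabla F$ with $\omega=h/(\sqrt{2\pi}\varphi')$. At $z$, the vector $\nabla F$ is parallel to $z$. Hence $DM_\infty$ and $\omega\nabla^2F$ induce the same map on $\mathbb R^d/\mathbb Rz$. Both annihilate $z$, so they have the same eigenvalues. Direct differentiation gives
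$$q\nabla^2F=(\varphi-\kappa\varphi')(C-C\hat w\hat w^\top C)+\varphi''\,(g-\kappa C\hat w)(g-\kappa C\hat w)^\top,$$
and $\omega(\varphi-\kappa\varphi')=H/\sqrt{2\pi}$. So $\omega\nabla^2F(z)$ is $C/\Lambda$ plus a symmetric matrix of rank at most two. By interlacing, its top eigenvalue is at least $c_3/\Lambda$.

If $\Lambda<c_3$, the Jacobian $DM_\infty-I$ therefore has a positive eigenvalue. Hence $\Lambda>c_3$ almost surely.

**The bounds.** By (3), $\kappa^2\le|g|^2|\hat w|^2\le2\mathbb E_\mu[c]/c_3$. With $f(c)=(h/H)\,c/(\Lambda-c)$, we also have
$$(\pi e_\infty)^2\ge2-2\kappa=\mathbb E(\nu-\hat w\cdot x)^2=\mathbb E_\mu(1-f)^2 .$$
Since $0\le f\le1/2$ on $[0,c_3/3]$, the other bound follows. ∎

## D Batch Baseline: Proofs of Theorem 2 and Corollary 4

In this appendix put $f=c/(c+\lambda)$, with $f(0)=0$, and $\theta=\pi e(w)$. Then
$$\|w_\lambda\|_C^2=\mathbb E_\mu f^2,\qquad g\cdot w_\lambda=\mathbb E_\mu f,\qquad \tan\theta(w_\lambda)=\frac{\operatorname{sd}_\mu f}{\mathbb E_\mu f}.\tag{4}$$
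Along this path,
$$(\log\kappa)'=\frac{\mathbb E_\mu[f^2/(c+\lambda)]}{\mathbb E_\mu f^2}-\frac{\mathbb E_\mu[f/(c+\lambda)]}{\mathbb E_\mu f}\le0,\tag{5}$$
because $f$ increases in $c$ while $1/(c+\lambda)$ decreases. The inequality is strict unless $g$ is an eigenvector. We also use that $\sigma(\kappa)<\kappa$ on $(0,1)$.

### D.1 Growth

If $\chi<1$, we keep every step and set $m=M$. Then
$$w_B\cdot\big(g-(2p-1)uC\hat w\big)\ge\chi-\sqrt\chi\,\sigma(\sqrt\chi)>0 .$$

If $\chi=1$, we skip the steps at which all $G$ rewards are equal, and set $m=M/a$. A retained increment has a density. So the chain almost surely never meets the line $\mathbb Rw_B$, and $a>0$ along its path.

The event that a greedy action is correct is a cone in $x$, so it is independent of $|C^{-1/2}x|$. Retained increments therefore have uniformly bounded moments of every order.

Let $j$ be the least number of mistakes that can lower the reward. As $p\to1$, both $a$ and the polynomial $r(1)-r(p)$ are of order $(1-p)^j$. Hence $h\asymp(1-p)^{j-1}$. The same argument applies at $p=0$, so $a\asymp h\,p(1-p)$ and
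$$m(w)=\omega(w)\,\frac{g-\sigma C\hat w}{p(1-p)},\qquad \omega\asymp1.\tag{6}$$
Moreover, $w_B\cdot(g-\sigma C\hat w)=1-\sigma\kappa\ge2\min(p,1-p)$.

In both cases $w_B\cdot w_k$ has uniformly positive drift, and so $|w_k|\asymp k$.

### D.2 Convergence

The function $\mathcal D$ is analytic on $(0,\infty)$ and negative for large $\lambda$. If $\chi<1$, then $\mathcal D(0)>0$. If $\chi=1$, then $\mathcal D(0)=0$. In this case $\operatorname{sd}_\mu f=\lambda\operatorname{sd}_\mu(1/(c+\lambda))$, where the last factor is either positive at zero or identically zero. By (4), $\mathcal D$ then extends analytically through zero. In either case it has finitely many zeros.

Take
$$\varphi(\kappa)=\exp\Big(-\int_\kappa^1\frac{dt}{t-\sigma(t)}\Big)\quad(\kappa>0),\qquad\varphi(\kappa)=0\quad(\kappa\le0).$$
The integral converges at 1 and diverges at 0, so $\Phi$ is continuous.

Suppose $0<\kappa<1$ and the projection in (2) vanishes, so that $g-\sigma C\hat w=\Lambda\hat w$. Then $\Lambda|\hat w|^2=\kappa-\sigma>0$. Hence $\sigma\hat w=w_\lambda$ with $\lambda=\Lambda/\sigma$, and $\mathcal D(\lambda)=0$. Lemma 5 therefore applies, with $E$ consisting of $\{\kappa\le0\}$ and the directions $w_\lambda$ at zeros of $\mathcal D$.

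It remains to exclude $\Phi(w_k)\to0$. In that event $\limsup\kappa(w_k)\le0$. Since $\hat w\cdot(g-\sigma C\hat w)=\kappa-\sigma$, we get $\limsup w_k\cdot m(w_k)/|w_k|\le0$. Summing
$$|w+\eta X|\le|w|+\eta\frac{w\cdot X}{|w|}+\frac{\eta^2|X|^2}{2|w|}$$
then gives $|w_k|=o(k)$, contradicting D.1.

The limit set is thus a connected subset of a finite set. This proves (a).

### D.3 Strict local maxima attract

Let $v$ be a candidate limit from (a) that is a strict local maximum of $\Phi$ on the sphere. We show that it is attracting. Greedy updates are scale invariant, so we may take $\eta=1$. We may also assume $|w_0|\ge1$.

Choose a closed spherical ball $U$ around $v$ with these properties:

- it contains no other candidate;
- $\kappa>0$ and $w_B\cdot w>0$ on $U$;
- $\Phi<\Phi(v)$ on $U\setminus\{v\}$.

Let $\psi$ be smooth and nondecreasing, equal to 0 near and below $\max_{\partial U}\Phi$, and equal to 1 near $\Phi(v)$. Put $\Psi=\psi\circ\Phi$ on the cone over $U$, and $\Psi=0$ elsewhere. Then $\Psi$ is smooth away from the origin, and $\nabla\Psi\cdot m\ge0$ by (2). Homogeneity and boundedness give, for all $X$,
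$$\Psi(w+X)\ge\Psi(w)+\nabla\Psi(w)\cdot X-K|X|^2/|w|^2 .$$

Start where $\Psi=1$. Let $\tau$ be the first time that $w_B\cdot w_k<\delta(|w_0|+k)$, for a small constant $\delta$. By D.1 and the Hájek–Rényi inequality, $\Pr(\tau<\infty)=O(1/|w_0|)$. Summing the last display up to $\tau$ gives $\mathbb E\Psi(w_{k\wedge\tau})\ge1-O(1/|w_0|)$.

By (a), $\Psi(w_k)$ converges to the indicator that the limit is $v$. Hence $v$ is attracting.

### D.4 The threshold

Let $\chi=1$. Write $\hat w=\cos\theta\,w_B+\sin\theta\,v$, with $\|v\|_C=1$ and $g\cdot v=0$.

In the $C$ inner product, $v\cdot w_B=\langle v,C^{-1}w_B\rangle_C$. The component of $C^{-1}w_B$ orthogonal to $w_B$ has squared norm
$$w_B^\top C^{-1}w_B-|w_B|^4=\operatorname{Var}_\mu(1/c).$$
Since $|w_B|^2=\mathbb E_\mu[1/c]$, we obtain
$$\max_v\frac{-v\cdot w_B}{|w_B|^2}=\mathcal V.\tag{7}$$

*Below the threshold.* As $\theta\to0$,
$$\frac{d\log\varphi}{d\theta}=\frac{-\sin\theta}{\cos\theta-1+2\theta/\pi}=-\frac\pi2+O(\theta).$$
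Since $\Phi=\varphi/|\hat w|$, equation (7) gives
$$\log\Phi(w)-\log\Phi(w_B)\le(\mathcal V-\pi/2)\,\theta+O(\theta^2).$$
If $\mathcal V<\pi/2$, then $w_B$ is a strict local maximum and D.3 applies.

*Above the threshold.* Let $v_0$ attain (7), and put $\ell=v_0+\mathcal Vw_B$. Then $\ell\cdot w_B=0$ and $\ell\cdot g=\mathcal V$. Also $\ell^\top Cv\le1$ for every admissible $v$. Near $w_B$,
$$g-\sigma C\hat w=\theta\Big(\frac2\pi g-Cv+O(\theta)\Big).$$
If $\mathcal V>\pi/2$, then (6) shows that $\ell\cdot m$ exceeds a positive constant on a cone around $w_B$.

On the event of convergence to $w_B$, the process $\ell\cdot w_k$ would therefore grow linearly. But on that event $\ell\cdot w_k=o(|w_k|)=o(k)$. So the event has probability zero, which proves (b).

### D.5 Selection by the warm start

The vector $w_\lambda$ is the unique minimizer of $\|w\|_C^2-2g\cdot w+\lambda|w|^2$. It is therefore the shortest vector with its values of $q$ and $\kappa$. So it uniquely maximizes $\Phi$ among directions with its value of $\kappa$.

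Test the first-order condition of this minimization against $w_\lambda$ and against $dw_\lambda/d\lambda$. This gives
$$\lambda|w_\lambda|^2=q(\kappa-q),\qquad \lambda(|w_\lambda|^2)'=2(\kappa q)'-2qq'.$$
Consequently $(\log|w_\lambda|)'=q'/q+\kappa'/(\kappa-q)$, and
$$\frac d{d\lambda}\log\Phi(w_\lambda)=\frac{\kappa'}{\kappa-\sigma}-\frac{\kappa'}{\kappa-q}=\frac{-\kappa'\,\mathcal D(\lambda)}{(\kappa-\sigma)(\kappa-q)}.$$

By (5), $\kappa'<0$, so this derivative has the sign of $\mathcal D$. Also, every direction near $w_\lambda$ has the same $\kappa$ as a nearby point of the path. A sign change from positive to negative is thus a strict local maximum on the sphere, and D.3 applies.

For the example, take $c_j=N^{-j}$ for $j\le J$, with cumulative task masses $p_j=5^{j-J}$ and $p_0=0$. The mass $\mu_j=p_j-p_{j-1}$ is at least $4p_{j-1}$. Let $N\to\infty$ and fix $j<J$.

- At $\lambda=c_j/\sqrt N$, we have $\mathcal D\to\sqrt{p_j}-\sigma(\sqrt{p_j})>0$.
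- At $\lambda=2c_j$, we have $\mathbb E_\mu f\to p_{j-1}+\mu_j/3$ and $\mathbb E_\mu f^2\to p_{j-1}+\mu_j/9$. Since $4(\frac2{3\pi}-\frac19)>1-\frac2\pi$, eventually $\mathbb E_\mu f^2<\frac2\pi\mathbb E_\mu f$. As $\sigma(\kappa)\ge2\kappa/\pi$, this gives $\mathcal D<0$.

For large $N$ there are therefore $J-1$ attracting positive zeros. Moreover $\mathcal V\to1/2$, so $w_B$ is attracting too. The errors are distinct by (5), which proves (c). For $J=2$, the poorer limit has $\kappa\to1/\sqrt5$, an accuracy of about $0.648$. ∎

### D.6 Power-law features

The claims for no baseline and for the prompt baseline follow from Theorems 1 and 3.

For the batch baseline, let $\lambda>0$ be a zero of $\mathcal D$. By (4),
$$1-\frac{2\theta}\pi=\sqrt{\mathbb E_\mu f^2}\ge\mathbb E_\mu f,\qquad \theta\ge\sin\theta\ge\operatorname{sd}_\mu f .$$
Since $1-f=\lambda/(c+\lambda)$, the variable $Y_\lambda=1/(c+\lambda)$ has coefficient of variation at most $\pi/2$. This coefficient is nonincreasing in $\lambda$, because $Y_\lambda'=-Y_\lambda^2$ and $(\mathbb EY_\lambda^2)^2\le\mathbb EY_\lambda\,\mathbb EY_\lambda^3$.

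As $d\to\infty$, the task spectra converge weakly to a measure $\mu_\infty$ with no atom at zero. The condition $\gamma\le2\beta+1$ gives $\mathbb E_{\mu_\infty}c^{-2}=\infty$. Under $\mu_\infty$, for every $t>0$,
$$\mathbb EY_\lambda\le1/t+\sqrt{\mu_\infty([0,t])\,\mathbb EY_\lambda^2}.$$
So the coefficient of variation diverges as $\lambda\to0$.

Fix $\lambda_0>0$ at which it exceeds $\pi/2$. For all large $d$, every zero of $\mathcal D$ then exceeds $\lambda_0$. By (5), $e_\infty\ge e(w_{\lambda_0})$, which has a positive limit by (4). For the finitely many remaining $d$, use $e_\infty\ge e_B>0$. ∎

## E Prompt Baseline: Proof of Theorem 3

The asymptotic estimates in E.1 and E.2 are uniform over directions, because $|\kappa|\le\sqrt\chi<1$.

### E.1 The drift

We have $\nabla p=\mathbb E[y^*x\,S'(w\cdot x)]$. Write $x=zC\hat w+x'$, with $z=\hat w\cdot x$ and $x'$ independent of $z$. Given $z$, the field $\nu$ has the density $f_z$ of $\mathcal N(\kappa z,1-\kappa^2)$, and its covariance with $x'$ is $g-\kappa C\hat w$. Gaussian integration by parts gives
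$$\nabla p=a_1(g-\kappa C\hat w)+a_2C\hat w,\tag{8}$$
$$a_1=2\,\mathbb E[S'(qz)f_z(0)],\qquad a_2=\mathbb E\big[zS'(qz)\,\mathbb E(y^*\mid z)\big].$$

The function $\mathbb E(y^*\mid z)$ has the sign of $\kappa z$ and is $O(|z|)$. Hence $a_2$ has the sign of $\kappa$, and as $q\to\infty$,
$$qa_1=\frac{1+o(1)}{\pi\sqrt{1-\kappa^2}},\qquad a_2=O(q^{-3}).\tag{9}$$
In particular,
$$w_B\cdot\nabla p=a_1(\chi-\kappa^2)+a_2\kappa>0,\qquad w\cdot\nabla p=O(q^{-2}).\tag{10}$$
Positivity also holds at $w=0$, where $\nabla p$ is a positive multiple of $g$.

### E.2 The noise

Call step $t$ *split* if the rollouts disagree there. Since the advantages sum to zero, only split steps contribute to $X$. Given $x_t$, a split has probability between $2S'(w\cdot x_t)$ and $Ge^{-|w\cdot x_t|}$. So the probability of at least one split is $a(w)\asymp1/(1+q)$, and every absolute moment of $X$ and of $w\cdot X$ is $O(a(w))$.

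Two or more splits contribute $O(q^{-2})$ to $\mathbb E[XX^\top]$. Suppose that only step $t$ is split, with $j$ rollouts choosing $+1$. Then
$$X=\pm\frac{2j(G-j)}{TG^2}\,(\partial_tR)\,x_t .$$
The factor $\partial_tR$ depends only on the other steps. Their actions are all greedy with probability $1-O(1/q)$.

At a fixed value $\ell$, the field $w\cdot x_t$ has density $(1+o(1))/(q\sqrt{2\pi})$. Conditionally on that value, the second moment of $x_t$ is $C-C\hat w\hat w^\top C+o(1)$. Finally,
$$\int_{\mathbb R}\binom Gj S(\ell)^j(1-S(\ell))^{G-j}d\ell=\frac G{j(G-j)},\qquad\sum_{j=1}^{G-1}j(G-j)=\frac{G(G^2-1)}6 .$$
Dominated convergence now gives
$$q\,\mathbb E[XX^\top]=K_2\,(C-C\hat w\hat w^\top C)+o(1),\qquad K_2=\frac{2(G^2-1)\,\mathcal I(1-e(w))}{3\sqrt{2\pi}\,T^2G^2}.\tag{11}$$
The matrix in parentheses has trace at least $c_d$, since $d\ge2$.

### E.3 Global convergence

Skip the updates with no split. In the resulting chain, the increments of $w$ and of $|w|^2$ have bounded moments.

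By (10) and (11), $|w|^2$ has uniformly positive drift outside a ball. By (10), $w_B\cdot w$ has positive drift everywhere, and uniformly positive drift on that ball. So for large $K$, the process $|w|^2+Kw_B\cdot w$ has uniformly positive drift. Hence $\liminf|w_k|/\sqrt k>0$.

By (8) and (9), the mean increment at large norm is $\omega\,(g-\kappa C\hat w)+o(1)$, with $\omega\asymp1$. This leading term is a positive multiple of $\nabla\kappa$ and vanishes only in the directions $\pm w_B$. Lemma 5 with $\Phi=\kappa$ shows that the direction converges to that of $w_B$ or $-w_B$.

To exclude $-w_B$, put $s_k=w_B\cdot w_k$ and $V_k=(-s_k)_+$. Since $s_k$ is a submartingale whose increments have bounded conditional fourth moments,
$$\mathbb E[V_{k+1}\mid\mathcal F_k]\le V_k+\mathbb E\big[(|s_{k+1}-s_k|-|s_k|)_+\mid\mathcal F_k\big]\le V_k+K(1+|s_k|)^{-3}.$$
The Robbins–Siegmund theorem [18] says that a nonnegative process satisfying such an inequality has a finite limit almost surely on the event that the error terms are summable.

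On the event of convergence to $-w_B$, we have $V_k=|s_k|\gtrsim\sqrt k$. The error terms are then summable while $V_k\to\infty$. So this event has probability zero.

### E.4 Growth of the norm

Return to the original time $n$. From now on $K_2$ and $r'$ are evaluated at $1-e_B$, and $C-C\hat w_n\hat w_n^\top C\to C_\perp$.

Put $B_n=\sum_{j<n}(1+q_j)^{-1}$, which diverges because $q_j=O(j)$. The increments of $|w_n|^2$ have conditional mean $(\eta^2K_2\operatorname{tr}C_\perp+o(1))/q_n$ and conditional variance $O(1/(1+q_n))$. The martingale strong law gives $|w_n|^2\sim\eta^2K_2\operatorname{tr}(C_\perp)B_n$.

Since $q_n^2/|w_n|^2\to\chi/|w_B|^2$, we get $q_n^2\sim QB_n$ with $Q=\eta^2K_2\chi\operatorname{tr}(C_\perp)/|w_B|^2$. It follows that $B_{n+1}^{3/2}-B_n^{3/2}\to3/(2\sqrt Q)$. Therefore, almost surely,
$$q_n\sim Ln^{1/3},\qquad L^3=\tfrac32Q.\tag{12}$$

### E.5 The limit law

Let $\Pi$ project onto $w_B^\perp$, and put $\xi=\Pi w$. The matrix $C_\perp$ annihilates $w_B$ and is positive definite on $w_B^\perp$. Direct substitution gives
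$$1-\frac{\kappa^2}\chi=\frac{\xi^\top C_\perp\xi}{q^2},\qquad g-\kappa C\hat w=\frac{\xi^\top C_\perp\xi}{q^2}\,g-\frac\kappa q\,C_\perp\xi .\tag{13}$$
Since $\xi_n/q_n\to0$, equations (1), (8) and (9) yield
$$\Pi M(w_n)=-q_n^{-2}\big(K_1C_\perp+o(1)\big)\xi_n+O(q_n^{-3}),\qquad K_1=\frac{2(G-1)\,r'\sqrt\chi}{\pi TG\sqrt{1-\chi}} .$$

We use the following case of Fabian's theorem [7, Theorem 2.2]. Suppose
$$U_{n+1}=(I-n^{-2/3}\Gamma_n)U_n+n^{-1/3}\phi_n\varepsilon_n+n^{-2/3}t_n,$$
and that:

- $\Gamma_n,\phi_n,t_n$ are determined by the past, and converge almost surely to a deterministic positive definite $\Gamma$, a constant $\phi$, and zero;
- the $\varepsilon_n$ are martingale differences whose conditional covariances are bounded and converge almost surely to a deterministic $\Sigma$;
- $\mathbb E\big[|\varepsilon_n|^2\mathbf 1\{|\varepsilon_n|^2\ge\delta n^{2/3}\}\big]\to0$ for every $\delta>0$.

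Then $U_n\Rightarrow\mathcal N(0,W)$, where $\Gamma W+W\Gamma=\phi^2\Sigma$.

Apply this on $w_B^\perp$, with $U_n=n^{-1/6}\xi_n$ and $\varepsilon_n=\sqrt{1+q_n}\,\Pi(X_n-M(w_n))$. By (11) and (12),
$$\Gamma=\eta K_1L^{-2}C_\perp,\qquad\phi=\eta L^{-1/2},\qquad\Sigma=K_2C_\perp,\qquad t_n=O(n^{-1/2}).$$

The conditional fourth moment of $\varepsilon_n$ is $O(1+q_n)$. So the conditional version of the third condition is $O(\min\{1,(1+q_n)n^{-2/3}\})$, and dominated convergence verifies it. We conclude that
$$U_n\Rightarrow\sqrt{\frac{\eta K_2L}{2K_1}}\;\Pi Z .$$

Finally, expanding $\arccos$ at $\sqrt\chi$ and using (13),
$$n^{1/3}\big(e(w_n)-e_B\big)=(1+o(1))\,\frac{\sqrt\chi}{2\pi\sqrt{1-\chi}}\;\frac{U_n^\top C_\perp U_n}{L^2}\ \Rightarrow\ \frac{\eta K_2TG}{8(G-1)\,r'L}\;Z^\top C_\perp Z .$$
Substituting $K_2$ from (11) and $L$ from (12) shows that the constant equals $\Theta$. ∎
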